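# HARDEST-SUBFAMILY BOUNDS ON THE MINIMAX RISK OF A VECTOR PARAMETER (IN CONVEX GAUSSIAN PROBLEMS)

Claude

*Autonomous unpublished manuscript*

An affine parameter with values in $\mathbb R^r$ is estimated under quadratic loss from a Gaussian observation whose mean lies in a convex set. This paper finds the worst possible ratio of the minimax risk to that of the hardest convex subfamily of dimension $k$. Up to universal constants, the ratio is
$$\max\Big\{\frac rk,\ \Big(\frac{r}{\log(2+k/\sqrt r)}\Big)^{1/2}\Big\}$$
whenever $\log k\le r/\log^4(2r)$. For larger $k$ it is $O(\log^2 2r)$. For parallelotopes of unrestricted dimension it is of order $\sqrt r$. In the extremal example a convex subfamily needs dimension exponential in $r$ to retain a fixed fraction of the risk, while the information inequality on a curved $r$-parameter family does retain a fixed fraction.

*AMS subject classifications.* Primary 62C20; secondary 62B10, 62G05.

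*Key words and phrases.* Minimax risk, hardest subfamily, hardest rectangle, information inequality, entropy power inequality.

**0. Introduction.** Brown and Low (1991) compare lower bounds on the minimax risk that come from restricting the parameter to a small subfamily. In two Gaussian examples they find that the information inequality along a curve does slightly better than the hardest line. They view this as a move toward two-dimensional families, and they end by suggesting that rectangles may do better still.

Their parameter is real valued, so only a constant is at stake. For a linear functional on a convex set, the hardest segment gives the minimax risk within a factor of 1.25. [See Ibragimov and Hasminskii (1984), Donoho and Liu (1991) and Donoho (1994). The idea goes back to Stein (1956).]

For a parameter with $r$ coordinates, this result gives only the factor $1.25r$. One might hope to recover a constant factor from $r$-dimensional subfamilies, as one does when the parameter set is a linear space. Donoho, Liu and MacGibbon (1990) obtain a constant from rectangles when the whole mean is estimated over an orthosymmetric, quadratically convex set. Juditsky and Nemirovski (2018) find the risk within a logarithmic factor for sets defined by quadratic constraints. Neykov (2022) expresses the risk for the whole mean over a bounded convex set through local entropy. These results do not say how well subfamilies of a given dimension perform in a general convex problem.

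That question is answered here, except for a polylogarithmic factor when the dimension is almost exponential in $r$. Up to dimension $\sqrt r$, the guaranteed fraction of the risk grows in proportion to the dimension. After that it grows only like the square root of a logarithm. To improve the factor $r^{1/2}$ to $r^{1/2-\varepsilon}$, with $0<\varepsilon<1/2$, the logarithm of the dimension must be of order $r^{2\varepsilon}$, and this order suffices.

Section 1 states the results. Sections 2–4 prove the general bound. Section 5 gives a regression example which shows its sharpness and in which curved families have a large advantage.

**1. The Gaussian problem.** Let $\Theta$ be a convex subset of a separable Hilbert space. Observe $Y=\theta+Z$, where $\theta\in\Theta$ and $Z$ is standard Gaussian white noise. Let $T:\Theta\to\mathbb R^r$ be affine. For $S\subset\Theta$ put
$$M(S)=\inf_\delta\sup_{\theta\in S}E_\theta|\delta(Y)-T\theta|^2,\qquad M=M(\Theta).$$
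One instance is the estimation of a regression function at $r$ of the design points, over any convex class of functions.

Let $M_k$ be the supremum of $M(S)$ over convex $S\subset\Theta$ of affine dimension at most $k$. Let $M_\square$ be the supremum over parallelotopes $S\subset\Theta$. Here a parallelotope is any sum of finitely many segments. Its edges need not be orthogonal or linearly independent. Write
$$\phi(r,k)=\max\Big\{\frac rk,\ \Big(\frac{r}{\log(2+k/\sqrt r)}\Big)^{1/2}\Big\}.$$
Throughout, $c$ and $C$ denote positive universal constants.

**THEOREM 1.** *For every such $\Theta$ and $T$, and every $k\ge1$,*
$$M\le C\big(\phi(r,k)+\log^2 2r\big)M_k,\qquad M\le C\sqrt r\,M_\square. \tag{1.1}$$

**THEOREM 2.** *For every $r\ge10$ there are a symmetric polytope $\Theta$ and a linear $T:\Theta\to\mathbb R^r$ such that*
$$\frac1{160}\le M\le1,\qquad M_k\le\frac C{\phi(r,k)}\ \text{ for all }k,\qquad M_\square\le\frac2{\sqrt r}. \tag{1.2}$$
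*This $\Theta$ contains a Lipschitz image of $\mathbb R^r$ on which the information inequality gives the lower bound $1/1616$.*

If $\log k\le r/\log^4(2r)$, then $\log^2 2r\le C\phi(r,k)$. In that range the supremum of $M/M_k$ over all problems with $0<M<\infty$ is therefore of exact order $\phi(r,k)$. (For $r<10$ the lower bound is just $M\ge M_k$.) Outside that range $\phi(r,k)\le C\log^22r$. Table 1 lists some cases.

TABLE 1. *Order of the worst ratio of $M$ to the subfamily bound, as $r\to\infty$*

| Subfamilies | Ratio |
|---|---|
| Dimension $k\le\sqrt r$ | $r/k$ |
| Parallelotopes of any dimension | $r^{1/2}$ |
| Dimension $r^a$, with $a>1/2$ fixed | $(r/\log r)^{1/2}$ |
| Dimension $\exp(r^a)$, with $0<a<1$ fixed | $r^{(1-a)/2}$ |

*Standard tools.* By the minimax theorem, $M(S)$ is the supremum of the Bayes risks of finitely supported priors on $S$. [See Le Cam (1986).]

For a bounded random vector $V$, write $\operatorname{mmse}(V\mid Q)=E|V-E(V\mid Q)|^2$. With $G$ an independent standard normal vector, put
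$$w_V(s)=\operatorname{mmse}(V\mid\sqrt s\,V+G),\qquad J_V(s)=I(V;\sqrt s\,V+G),$$
where $I$ is mutual information. The function $w_V$ is nonincreasing. The formula of Duncan (1970) and Guo, Shamai and Verdú (2005) gives
$$J_V(s)=\frac12\int_0^sw_V(u)\,du,\qquad\text{and so}\qquad \frac s2\,w_V(s)\le J_V(s)\le\frac s2\,w_V(0). \tag{1.3}$$
Apply the last inequality conditionally on any variable $Q$, and use the chain rule. This yields
$$J_V(s)\le I(V;Q)+\frac s2\operatorname{mmse}(V\mid Q). \tag{1.4}$$

Next let $\mathcal Y_\tau$ be the path $(uV+B_u)_{u\le\tau}$, where $B$ is a standard Brownian motion independent of $(V,Q)$. Then, for $0\le a<b$,
$$\int_a^b\big[\operatorname{mmse}(V\mid\mathcal Y_\tau)-\operatorname{mmse}(V\mid\mathcal Y_\tau,Q)\big]\,d\tau\le2I(Q;V\mid\mathcal Y_a). \tag{1.5}$$
Indeed, by (1.3) the left side equals
$$2I(V;\mathcal Y_b\mid\mathcal Y_a)-2I(V;\mathcal Y_b\mid\mathcal Y_a,Q)=2I(Q;\mathcal Y_b\mid\mathcal Y_a),$$
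and the data processing inequality applies.

**2. A local prior.** By the minimax theorem it suffices to prove Theorem 1 for polytopes. In Sections 2–4, then, $\Theta$ is a polytope in a Euclidean space. The case $M=0$ is trivial, so scale $T$ to make $M=1$.

Given a prior $\nu$, let $\theta\sim\nu$ and $t=T\theta$. Let $t'$ be an independent copy of $t$. Introduce an auxiliary observation of the target and the corresponding posterior mean,
$$U_s=\sqrt s\,t+G,\qquad X_s=E(\theta\mid U_s).$$
Convexity gives $X_s\in\Theta$. Define
$$w(s)=w_t(s),\qquad e(s)=E|X_s-E\theta|^2,\qquad\kappa=E|t-t'|^4 .$$

A least favorable prior may be spread over a very large set. The first lemma replaces it by posteriors for which $e(s)$ is controlled, whatever the dimension of $\Theta$. [Averaging over a variable amount of side information is a device used, for example, by Montanari (2008).]

**LEMMA 1.** *There is a random prior $\nu$, supported on a fixed finite subset of $\Theta$, such that*
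$$\bar w(0)\ge\tfrac13,\qquad\bar e(s)\le s\ \text{ for all }s>0,\qquad\bar\kappa\le C. \tag{2.1}$$
*Here a bar denotes the average over $\nu$.*

**PROOF.** Let $M^{(\tau)}$ be the minimax risk when the noise variance is $1/\tau$. For $\tau'<\tau$, contract $\Theta$ about one of its points by the factor $\sqrt{\tau'/\tau}$. The contracted family at precision $\tau$ is a rescaled copy of the full family at precision $\tau'$. Hence $\tau M^{(\tau)}\ge\tau'M^{(\tau')}$. In particular, $M^{(2)}\ge1/2$, and $M^{(1/\ell)}\le\ell$ for $\ell\ge1$.

Choose a finitely supported prior whose Bayes risk at precision 2 is at least $1/3$. Draw $\theta$ from it, and let $\mathcal Y_\tau$ be the Brownian observation of $\theta$. Take $\tau$ independent and uniform on $[1,2]$. Let $\nu$ be the posterior given $\tau$ and $\mathcal Y_\tau$. The first assertion holds because $\tau\le2$.

For the second, use (1.5) with $V=\theta$, $Q=U_s$, $a=1$ and $b=2$. Its left side is $\bar e(s)$. Thus
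$$\bar e(s)\le2I(U_s;\theta\mid\mathcal Y_1)\le s\operatorname{mmse}(T\theta\mid\mathcal Y_1)\le s .$$

For the third, use the majority device of Nemirovsky and Yudin (1983). By sufficiency, $\mathcal Y_1$ and independent randomization can generate $\ell$ independent observations of $\theta$, each with noise variance $\ell$. Apply to each an estimator of maximum risk at most $2\ell$. Each estimate is within $4\sqrt\ell$ of $t$ with probability at least $7/8$. By Hoeffding's inequality, a strict majority of them are that close with probability at least $1-e^{-\ell/4}$.

The same holds for the second posterior draw $t'$, since it has the same joint law with the data as $t$. Two strict majorities intersect. Therefore
$$P\big(|t-t'|>8\sqrt\ell\big)\le2e^{-\ell/4},\qquad\ell=1,2,\dots,$$
and this bounds $\bar\kappa$. ∎

*The two ends of the curve.* Fix this random prior. The estimator $U_s/\sqrt s$ shows that $w(s)\le r/s$. Hence
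$$\bar w(0)-\bar w(12r)\ge\tfrac14. \tag{2.2}$$
The plan is to show that so large a decrease of $\bar w$ forces a hard subfamily to exist.

Near $s=0$, segments are enough. The minimax risk for a normal mean in $[-L,L]$ is at least $(1+\pi^2/L^2)^{-1}$. [See Section 1 of Brown and Low (1991).] For the segment joining $x,y\in\Theta$ this says
$$|Tx-Ty|^2\le(|x-y|^2+4\pi^2)M_1 .$$
Since $w(0)-w(s)=E|TX_s-TE\theta|^2$, it follows from (2.1) that
$$\bar w(0)-\bar w(s)\le(s+40)M_1. \tag{2.3}$$

The rest of the curve is controlled through the information carried by $TX_s$.

**LEMMA 2.** *For every prior and all $s,\sigma>0$,*
$$w(\sigma)-w(s)\le\frac4\sigma J_{TX_s}(\sigma).$$

**PROOF.** Put $V=TX_s=E(t\mid U_s)$ and $J=J_V(\sigma)$. Let $Q=\sqrt\sigma\,V+G'$, with new independent noise $G'$. The residual $t-V$ is orthogonal to every square-integrable function of $(U_s,G')$. So (1.3) gives
$$\operatorname{mmse}(t\mid Q)=w(s)+w_V(\sigma)\le w(s)+2J/\sigma .$$
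Now apply (1.5) to an independent Brownian observation of $t$ on $[0,\sigma]$. The integrand is at least $w(\sigma)-\operatorname{mmse}(t\mid Q)$, and $I(Q;t)\le J$. Thus $w(\sigma)\le\operatorname{mmse}(t\mid Q)+2J/\sigma$. ∎

**3. Subfamilies obtained by sampling.** Let $\mu(j,n)$ be the supremum of $M(S)$ over those $S\subset\Theta$ which are sums of $j$ polytopes, each with at most $n$ vertices. For $n\ge2$,
$$M_1\le\mu(j,n)\le M_{j(n-1)},\qquad\mu(j,2)\le M_\square. \tag{3.1}$$

The next lemma is the main step. It builds such subfamilies from an arbitrary distribution on $\Theta$, by drawing $j$ lists of length $n$ and averaging one entry from each. [The arrangement is that of the sparse superposition codes of Joseph and Barron (2012), whose lists are Gaussian.] The averaging shortens distances in $\Theta$, while the entropy power inequality keeps the target from becoming simpler.

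**LEMMA 3.** *Let $X$ be a random point of $\Theta$, let $V=TX$, and let $V'$ be an independent copy of $V$. For integers $j\ge1$, $n\ge2$ and real numbers $q\ge j$, $\sigma>0$,*
$$J_V(\sigma)\le\frac92\Big(\frac{E|X-EX|^2}q+\sigma q\,\mu(j,n)\Big)+\frac{12\sigma^2E|V-V'|^4}{j\log n}. \tag{3.2}$$

**PROOF.** Let $\mathcal C_1,\dots,\mathcal C_j$ be independent lists, each consisting of $n$ independent copies of $X$. Write $\mathcal C$ for the whole collection. Select $X^{(l)}$ uniformly from $\mathcal C_l$, independently for each $l$. Unconditionally, the $X^{(l)}$ are independent copies of $X$. Put
$$\xi_l=\sqrt{\sigma/j}\,\big(TX^{(l)}-EV\big),\qquad S_l=G+\xi_1+\dots+\xi_l,\qquad S_0=G .$$

*Step 1: the sum retains the information.* Let $h$ denote differential entropy. For independent, identically distributed vectors $W_l$ with a density and finite entropy, the entropy power inequality gives $h(j^{-1/2}\sum W_l)\ge h(W_1)$. [See Cover and Thomas (2006), Chapter 17.] Take $W_l$ distributed as $\sqrt\sigma(V-EV)+G$. Then
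$$J_V(\sigma)\le h(S_j)-h(G)=\sum_{l=1}^jI(\xi_l;S_l). \tag{3.3}$$

*Step 2: a list retains a fixed part of each term.* Fix $l$. Let $P$ be the joint law of $(\xi_l,S_l)$, let $P_0$ be the product of its marginals, and let $L=dP/dP_0$. Then
$$I(\xi_l;S_l)=\int F(L)\,dP_0,\qquad F(x)=x\log x-x+1 .$$

Let $\xi_{l1},\dots,\xi_{ln}$ be the values of $\xi_l$ offered by the list. Then
$$I(\xi_l;S_l\mid\mathcal C_l)=E\log\frac{L(\xi_l,S_l)}{n^{-1}\sum_iL(\xi_{li},S_l)} .$$
[This is the multisample bound on mutual information discussed by Poole et al. (2019).] The unselected entries are independent of $(\xi_l,S_l)$, so each of their likelihood ratios has conditional mean 1. Put $\alpha=1/n$ and $\beta=1-\alpha$. Jensen's inequality gives
$$I(\xi_l;S_l\mid\mathcal C_l)\ge\int f(L)\,dP_0,\qquad f(x)=x\log\frac x{\alpha x+\beta}-\beta(x-1). \tag{3.4}$$

Both $f$ and $F$ vanish at 1, together with their first derivatives. Their second derivatives are
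$$F''(x)=\frac1x,\qquad f''(x)=\frac{\beta^2}{x(\alpha x+\beta)^2}.$$
In particular $f\ge0$. For $x\le n$ we have $\alpha x+\beta\le3\beta$, and hence $F(x)\le9f(x)$. For $x>n$ we have $\log x>2/3$, and hence
$$F(x)\le\frac{x\log^2x}{\log n}\le\frac{4g(x)}{\log n},\qquad g(x)=x\big(\log x-\tfrac13\big)_+^2 .$$
Thus $F\le9f+4g/\log n$ everywhere.

The function $g$ is convex and $g(1)=0$. The associated divergence $D_g(P_1\|P_2)=\int g(dP_1/dP_2)\,dP_2$ is therefore convex in $P_2$. It also does not increase when both measures are convolved with the law of $\xi_1+\dots+\xi_{l-1}$. With $\xi_l'$ an independent copy of $\xi_l$, these two facts give
$$\int g(L)\,dP_0\le E\,D_g\big(N(\xi_l,\mathrm{Id})\,\|\,N(\xi_l',\mathrm{Id})\big).$$
For means at distance $\rho$, and $\zeta$ standard normal, the divergence on the right is
$$E\big(\tfrac12\rho^2+\rho\zeta-\tfrac13\big)_+^2\le\rho^4E\big(\tfrac12+\tfrac34\zeta^2\big)^2\le3\rho^4 .$$
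Combining this with (3.4),
$$I(\xi_l;S_l)\le9I(\xi_l;S_l\mid\mathcal C_l)+\frac{12\sigma^2E|V-V'|^4}{j^2\log n}. \tag{3.5}$$

*Step 3: the lists define a subfamily.* The other lists are independent of $(\xi_l,\mathcal C_l)$. Hence $I(\xi_l;S_l\mid\mathcal C_l)\le I(\xi_l;S_l\mid\mathcal C)$. Given $\mathcal C$, the $\xi_l$ are still independent. The sum therefore telescopes:
$$\sum_lI(\xi_l;S_l\mid\mathcal C_l)\le h(S_j\mid\mathcal C)-h(G). \tag{3.6}$$

Define
$$\tilde X=EX+(jq)^{-1/2}\sum_l\big(X^{(l)}-EX\big).$$
Given $\mathcal C$, this point lies in a sum of $j$ polytopes with at most $n$ vertices each. That sum is contained in $\Theta$, because $j(jq)^{-1/2}\le1$. So the conditional Bayes risk for estimating $T\tilde X$ from $\tilde X+Z$ is at most $\mu(j,n)$.

Also $S_j=G+\sqrt{\sigma q}\,(T\tilde X-EV)$. Apply (1.4) conditionally on $\mathcal C$, with $Q=\tilde X+Z$, and then (1.3). The right side of (3.6) is at most
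$$I(\tilde X;\tilde X+Z\mid\mathcal C)+\frac{\sigma q}2\mu(j,n)\le\frac12E|\tilde X-EX|^2+\frac{\sigma q}2\mu(j,n).$$
Finally, $E|\tilde X-EX|^2=E|X-EX|^2/q$. Now (3.2) follows from (3.3), (3.5) and (3.6). ∎

**4. The general bound.** Apply Lemma 3 to $X=X_s$. By Jensen's inequality, $E|V-V'|^4\le\kappa$. Insert the result in Lemma 2 and average over the prior of Lemma 1. For a universal $C_1\ge1$,
$$\bar w(\sigma)-\bar w(s)\le C_1\Big(\frac s{q\sigma}+\frac\sigma{j\log n}+q\,\mu(j,n)\Big). \tag{4.1}$$
This holds for all $s,\sigma>0$, $n\ge2$ and $q\ge j\ge1$. Theorem 1 follows from two ways of choosing these numbers.

*Parallelotopes and small dimensions.* For any $j\ge1$ take
$$n=2,\qquad s=12r,\qquad\sigma=\frac{j\log2}{16C_1},\qquad q=\max\Big\{j,\frac{16C_1s}\sigma\Big\}.$$
The first two terms of (4.1) contribute at most $1/8$ together. By (2.2) and (2.3),
$$\tfrac14\le(\sigma+40)M_1+\tfrac18+C_1q\,\mu(j,2).$$
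Consequently
$$1\le C\Big(j+\frac rj\Big)\mu(j,2). \tag{4.2}$$
In view of (3.1), the choice $j=\lceil\sqrt r\,\rceil$ proves the second inequality in (1.1). The choice $j=\min\{k,\lceil\sqrt r\,\rceil\}$ gives
$$1\le C\max\{r/k,\sqrt r\}\,M_k. \tag{4.3}$$

*Large dimensions.* Let $2\le n\le e^r$ and $p=\log n$. Define
$$s_0=12r,\qquad s_{i+1}=\min\{\sqrt{ps_i},\ s_i/2\},$$
and stop at the first index $\ell$ with $s_\ell\le1$. For $i<\ell$ put
$$b_i=\frac{s_i}{s_{i+1}}=\max\{\sqrt{s_i/p},\,2\},\qquad H=\sum_{i<\ell}\sqrt{b_i}.$$
Note that $s_{i+1}/p\le b_i$.

Each step at least halves $s_i$. The terms of $H$ with $s_i>4p$ therefore sum to at most $C(r/p)^{1/4}$. There are at most $1+\log_2(4p)$ other terms, and each equals $\sqrt2$. Hence
$$H^2\le C\big(\sqrt{r/p}+\log^22r\big). \tag{4.4}$$

Set $j_i=\lceil16C_1H\sqrt{b_i}\,\rceil$. Since $p\ge\log2$, there is a universal $C_2$, not depending on $n$, such that
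$$\sum_{i<\ell}j_i\le17C_1H^2\le C_2\sqrt r .$$
If $k<2C_2\sqrt r$, then (4.3) already proves (1.1). Otherwise take
$$n=\Big\lfloor\min\Big\{\frac k{C_2\sqrt r},\ e^r\Big\}\Big\rfloor .$$
Then $n\ge2$, and $\mu(j_i,n)\le M_k$ for every $i$.

Use (4.1) with $s=s_i$, $\sigma=s_{i+1}$ and $q=j=j_i$, and sum over $i$. The result is
$$\bar w(s_\ell)-\bar w(s_0)\le C_1\sum_{i<\ell}\Big(\frac{2b_i}{j_i}+j_iM_k\Big)\le\tfrac18+17C_1^2H^2M_k .$$
Together with (2.2) and (2.3), this gives
$$\tfrac18\le(41+17C_1^2H^2)M_k .$$
For this $n$ we have $p\ge c\min\{\log(2+k/\sqrt r),\,r\}$. So (4.4) completes the proof of Theorem 1. ∎

**5. A regression example.** This section proves Theorem 2. Let $r\ge10$. Let $a_1,\dots,a_d$ be a maximal set of points in the unit ball of $\mathbb R^r$ with mutual distances at least $1/2$. Every point of the ball is within $1/2$ of some $a_i$. Consequently
$$d\ge2^r,\qquad\max_i\langle u,a_i\rangle\ge|u|/2\quad\text{for all }u\in\mathbb R^r. \tag{5.1}$$
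Let $A$ be the matrix with columns $a_i$, and put
$$\Theta=\big\{(\sqrt r\,A\lambda,\ \lambda):\ \lambda\in\mathbb R^d,\ \|\lambda\|_1\le1\big\},\qquad T\theta=A\lambda .$$
This is a linear regression with an $\ell_1$ bound on the coefficients. The second block of observations carries little information. Its role is to make every flat subfamily of $\Theta$ flat in $\lambda$. The example exploits the classical contrast between quotients of $\ell_1$, which are arbitrary, and subspaces of $\ell_1$, which are special.

The estimator 0 shows that $M\le1$. Under the uniform prior on the points $\theta_i=(\sqrt r\,a_i,e_i)$, the mutual information between $\theta$ and $Y$ is at most $(r+1)/2$. By Fano's inequality, every guess of $i$ is wrong with probability at least
$$1-\frac{(r+1)/2+\log2}{r\log2}\ge\frac1{10}.$$
The targets are at least $1/2$ apart, so $M\ge1/160$.

*The hardest-flat-family method.* Let $S\subset\Theta$ have affine dimension at most $k$. The first block of $Y$, divided by $\sqrt r$, is $t=T\theta$ plus noise of variance $1/r$ in each coordinate. Projecting it onto the affine hull of $T(S)$ shows that
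$$M(S)\le k/r. \tag{5.2}$$

A second bound comes from Maurey's sampling argument. [See Pisier (1981).] Fix a finitely supported prior on $S$. Given $\lambda$, draw independent vectors $Q_1,\dots,Q_m$. Each equals $(\operatorname{sgn}\lambda_i)e_i$ with probability $|\lambda_i|$, and equals 0 with the remaining probability. Write $Q=(Q_1,\dots,Q_m)$. The average of the $AQ_l$ is unbiased for $t$, and $|AQ_l|\le1$. Hence
$$\operatorname{mmse}(t\mid Q)\le1/m. \tag{5.3}$$

The dimension of $S$ limits the information in $Q$. The vectors $\lambda$ arising from $S$ lie in a linear space of dimension at most $k+1$. For $l\le m$, their tensor powers $\lambda^{\otimes l}$ therefore span a space of dimension at most $\binom{k+l}l\le\binom{k+m}m$.

Give this space the $\ell_1$ norm. By Auerbach's lemma it has a basis of unit vectors whose coordinate functionals have norm 1. Since $\|\lambda^{\otimes l}\|_1\le1$, every $|\lambda^{\otimes l}|$ is bounded entrywise by the sum of the absolute values of the basis vectors. That sum has total mass at most $\binom{k+m}m$.

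There are $3^m$ patterns of signs and zeros for $Q$. Within a pattern having $l$ nonzero entries, the probability of each outcome is at most the corresponding entry of $|\lambda^{\otimes l}|$. All the conditional laws of $Q$ are thus dominated by one measure of mass at most $3^m\binom{k+m}m$. Their Kullback–Leibler divergences from the normalization of that measure are at most the logarithm of this mass. So
$$I(t;Q)\le I(\lambda;Q)\le\log\Big[3^m\binom{k+m}m\Big]\le m\log\big(3e(1+k/m)\big). \tag{5.4}$$

The Bayes risk is at most $w_t(r)$, the Bayes risk based on the first block alone. By (1.3), (1.4), (5.3) and (5.4),
$$w_t(r)\le\frac2rJ_t(r)\le\frac{2m}r\log\big(3e(1+k/m)\big)+\frac1m .$$
Put $p=\log(2+k/\sqrt r)$. If $p\le r$, take $m=\lceil\sqrt{r/p}\,\rceil$. Then $k/m\le e^p\sqrt p$, so the logarithm is at most $Cp$. The minimax theorem gives
$$M(S)\le C\sqrt{p/r}. \tag{5.5}$$
If $p>r$, then (5.5) follows from $M\le1$. Together, (5.2) and (5.5) show that $M_k\le C/\phi(r,k)$.

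*The best-rectangle method.* A parallelotope in $\Theta$ corresponds to a set
$$\Big\{\lambda^{(0)}+\sum_lu_l\lambda^{(l)}:\ |u_l|\le1\Big\}$$
inside the $\ell_1$ ball. By symmetry of the ball, $\|\sum_{l\ge1}\pm\lambda^{(l)}\|_1\le1$ for every choice of signs.

Grothendieck's theorem states that an operator $A:\ell_1\to\ell_2$ of norm at most 1 satisfies
$$\sum_l|A\lambda^{(l)}|\le K_G\max_{\pm}\Big\|\sum_l\pm\lambda^{(l)}\Big\|_1,\qquad K_G<2 .$$
[See Lindenstrauss and Pełczyński (1968), and Krivine (1979) for the constant.]

Write the rescaled first block as $t+G/\sqrt r$. Let $\hat t$ be its projection onto the image of the parallelotope under $T$. Then $|\hat t-t|^2\le\langle G,\hat t-t\rangle/\sqrt r$. Since $EG=0$,
$$E|\hat t-t|^2\le\frac1{\sqrt r}\sum_{l\ge1}E|\langle G,A\lambda^{(l)}\rangle|\le\frac2{\sqrt r}.$$
Hence $M_\square\le2/\sqrt r$.

*The information-inequality method.* For $u\in\mathbb R^r$, let $\theta(u)$ be the point of $\Theta$ nearest to $(10u,0)$. This curved family has Lipschitz constant at most 10. The point $\theta(u)$ maximizes $10\sqrt r\,\langle u,T\theta\rangle-|\theta|^2/2$ over $\Theta$. Comparison with the points $\theta_i$, using (5.1), gives
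$$\langle u,T\theta(u)\rangle\ge\frac{|u|}2-\frac{\sqrt r}{10}.$$
Let $t=T\theta(G)$. Since $E|G|\ge\sqrt{2r/\pi}$, we have $E\langle G,t-Et\rangle\ge\sqrt r/4$. By the Cauchy–Schwarz inequality,
$$E|t-Et|^2\ge\tfrac1{16}. \tag{5.6}$$
[A related lower bound for the variance of a least squares projection is Theorem 3 of Kur, Putterman and Rakhlin (2023).]

It is enough to consider estimators with values in the unit ball. Such an estimator has a smooth mean function $\psi$. The information inequality bounds its risk by
$$R(\theta)\ge|\psi(\theta)-T\theta|^2+\|D\psi(\theta)\|^2,$$
where $\|\cdot\|$ is the Hilbert–Schmidt norm. The Gaussian Poincaré inequality bounds the total variance of $\psi(\theta(G))$ by $100E\|D\psi(\theta(G))\|^2$. So (5.6) and the triangle inequality give
$$\tfrac14\le\big(E|\psi(\theta(G))-t|^2\big)^{1/2}+10\big(E\|D\psi(\theta(G))\|^2\big)^{1/2}\le\big(101\,ER(\theta(G))\big)^{1/2}.$$
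The maximum risk over the curved family is therefore at least $1/1616$. This completes the proof of Theorem 2. ∎

*Summary.* In this example the minimax risk is of order 1. Lines give at most $1/r$, and parallelotopes give at most $2/\sqrt r$. Flat families of dimension $r$ give $O(\sqrt{(\log r)/r})$. A flat family that retains a fraction $\varepsilon$ of the risk must have dimension $k$ with $2+k/\sqrt r\ge\exp(c\varepsilon^2r)$. The information inequality on a curved $r$-parameter family gives the correct order. Thus the small advantage of curved families seen by Brown and Low for a real parameter can become a power of $r$ for a vector parameter.

*Postscript.* When $\log k>r/\log^4(2r)$, the worst ratio $M/M_k$ has only been placed between $\max\{1,c\phi(r,k)\}$ and $C\log^22r$. The logarithms come from the halving steps in Section 4. Whether dimension $e^{Cr}$ always gives the minimax risk within a universal constant is not settled here.
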